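\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Js}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}

\title[Observer feedback and spurious local minima]{Observer feedback removes spurious local minima in the inverse potential problem for a string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the joint estimation of the initial state and the potential of a vibrating string by minimizing the output error of an observer with colocated feedback. The velocity is measured on a subinterval, and the potential is unknown outside of it. We show that for every positive gain and every smooth, sustained motion, all local minimizers in a bounded set of uniformly admissible potentials become exact fits as the time interval grows. They converge to the true potential if the motion is rich enough to determine it. Neither the feedback nor the smoothness can be dropped. With zero gain there is generically a local minimizer converging to the prior, and with positive gain no finite order of smoothness is sufficient. We also treat potentials that are unknown on the whole string.

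\medskip
\noindent
{\it Keywords: Parameter estimation, output error minimization, nudging, spurious local minima, inverse Sturm--Liouville problem}

\smallskip
\noindent
{\it 2020 AMS subject classification: 93B30, 35R30, 34A55, 93B53}
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask what the feedback term of an observer does to the local minima of an output error cost function. We answer the question for the string
\begin{equation}\label{eq:string}
\begin{cases}
u_{tt}=u_{xx}-\theta_*(x)u+f, \qquad x\in(0,1),\\
u(t,0)=u(t,1)=0,\\
y=u_t|_{(\ell,1)}+\nu .
\end{cases}
\end{equation}
Here $f$ is a known load, $\nu$ is output noise, and $(\ell,1)$, with $0<\ell<1$, is the observation window. For the state $z=(u,u_t)$ the system reads $\dot z=A(\theta_*)z+(0,f)$, $y=Cz+\nu$. Both the potential $\theta_*$ and the initial state $z_0$ are unknown. Aalto \cite{Aalto} proposed to estimate them by minimizing
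\begin{equation}\label{eq:cost}
J_T(\zeta,\theta):=\ip{\theta-\theta_0,U_0(\theta-\theta_0)}_\Theta+\int_0^T\norm{y-C\hat z}_{\Ys}^2\,dt,
\end{equation}
where $\theta_0$ is a prior and $\hat z$ is the state of the observer
\begin{equation}\label{eq:observer}
\begin{cases}
\dot{\hat z}=A(\theta)\hat z+(0,f)+\kappa C^*(y-C\hat z),\\
\hat z(0)=\zeta .
\end{cases}
\end{equation}
The gain $\kappa=0$ gives ordinary output least squares. The algorithm of \cite{Aalto}, which combines back and forth nudging with Gauss--Newton steps, minimizes the cost function with $\kappa>0$. Its analysis is local, and it is pointed out there that the iteration can be caught in a local minimum. The advantage of a positive gain reported in \cite{Aalto} is robustness against modeling errors in a linear example.

It turns out that on long time intervals the two cost functions behave in opposite ways. Suppose that the potential is known on the window. If $\kappa>0$, however small, and the motion is sustained and smooth in time, then \emph{all} local minimizers in an arbitrarily large bounded set of uniformly admissible potentials have vanishing relative misfit as $T\to\infty$. They converge to $\theta_*$ if the motion contains enough frequencies (Theorem~\ref{thm:main}). If $\kappa=0$ and the string vibrates freely, then for an open and dense set of priors there is a local minimizer that converges to the prior and explains none of the data (Theorem~\ref{thm:zero}). The smoothness assumption is not an artifact of the proof: for every $N$ we construct a motion with $N$ bounded derivatives for which a spurious local minimum survives the feedback (Theorem~\ref{thm:sharp}). Finally, for free or resonant vibrations and a window covering at most half of the string, no smoothness is needed and the potential may be unknown everywhere, under an explicit lower bound on the gain (Theorem~\ref{thm:whole}).

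We do not estimate how large $T$ has to be, and we do not exclude local minimizers that leave every bounded set as $T\to\infty$. Our results therefore do not say that a descent method converges from every initial guess. They say that on a long enough time interval it cannot find a wrong local minimizer of moderate size.

That coupling a model to the data can smooth the cost function has been observed numerically for chaotic systems, see Abarbanel \emph{et al.} \cite{Abarbanel}. For nudged ordinary differential equations, Newey and Whitehead \cite{NW} prove an approximate Polyak--{\L}ojasiewicz inequality when the gain is large and the parameters enter only the observed equations, and Ahmad \emph{et al.} \cite{ABH} prove local error estimates for the Lorenz system. In our main result the gain is arbitrary, and the parameter is a function acting only on the unobserved part. In system identification, the absence of false minima goes back to {\AA}str\"om and S\"oderstr\"om \cite{AS} for ARMA models, and Simpson and Diehl \cite{SD} prove consistency of local minimizers when the unknown is a Kalman gain. For output error criteria, the usual sufficient conditions are of positive real type or restrict the input spectrum, see \cite{Eckhard,HMR} and Remark~\ref{rmk:spr}. The closest result for Sturm--Liouville operators that we know of is due to R\"ohrl \cite{Rohrl}, who uses the independence of squared eigenfunctions to show that a least squares fit of eigenvalues has no false critical points. That cost function requires the eigenvalues to be extracted and correctly numbered beforehand. Carleman weights give globally convergent methods for the potential \cite{BBE}, but with a different cost function and a known initial state satisfying a positivity condition. Let us also note that relaxing the dynamics does not always remove local minima, as shown for wave speed estimation by Symes \cite{Symes}.

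\section{Background and preliminary results}

\subsection{The observer and the Sturm--Liouville equation}

The state space is $\Xs=H_0^1(0,1)\times L^2(0,1)$, the output space is $\Ys=L^2(\ell,1)$, and $\chi$ is the characteristic function of the window. Unmarked norms of functions are in $L^2(0,1)$, and $M$ and $c$ denote positive constants that may change from line to line.

The parameter space is the real space $\Theta=H^1(0,b)$, where $b=\ell$ or $b=1$. If $b=\ell$, all potentials are continued to the window by the same known bounded function, and their differences by zero. The operator $U_0$ is bounded and self-adjoint, and $U_0\ge\delta I>0$. The Dirichlet eigenvalues $\lambda_k(\theta)$ of $H_\theta=-\partial_x^2+\theta$ on $(0,1)$ satisfy
\begin{equation}\label{eq:eig}
\lambda_k(\theta)=k^2\pi^2+\int_0^1\theta\,dx+o(1),\qquad |\lambda_k(\theta)-\lambda_k(\vartheta)|\le\norm{\theta-\vartheta}_\infty .
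\end{equation}
We call $\theta$ \emph{admissible} if $\lambda_1(\theta)>0$. The cost function is considered for admissible $\theta\in\Theta$, and $\theta_*$ is assumed to be one of them. The sets
\[
\Theta_\varrho:=\{\theta\in\Theta:\ \norm{\theta}_\Theta\le\varrho,\ \lambda_1(\theta)\ge1/\varrho\},\qquad\varrho>0,
\]
exhaust the admissible potentials and are compact in the uniform norm.

For admissible $\theta$, the operator $A(\theta)$ is skew-adjoint in the energy norm $\int(u_x^2+\theta u^2+u_t^2)dx$. The frequencies are uniformly separated and the normalized eigenfunctions have norms bounded from below on the window, so the system is exactly observable by Ingham's inequality. Hence for $\kappa>0$ the operator $A_\theta:=A(\theta)-\kappa C^*C$ is exponentially stable \cite[Theorem~2.3]{Liu}. By the perturbation formula for semigroups,
\begin{equation}\label{eq:stab}
\norm{D_\theta^ke^{tA_\theta}}\le Me^{-ct},\qquad k=0,\dots,3,
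\end{equation}
in a small $L^\infty$-ball around any admissible potential. Define $S:\Xs\to L^2(0,T;\Ys)$ by $(S\zeta)(t)=Ce^{tA_\theta}\zeta$. In the energy norm, $2\kappa\norm{S\zeta}^2=\norm{\zeta}^2-\norm{e^{TA_\theta}\zeta}^2$. So $S^*S\ge cI$ in such a ball for all large $T$.

For $\omega\in\R$ we have $(i\omega-A_\theta)^{-1}(0,g)=(Rg,i\omega Rg)$, where
\[
R=R_\theta(\omega):=(H_\theta-\omega^2+i\kappa\omega\chi)^{-1}.
\]
This operator is real analytic in $\omega$ and symmetric for the bilinear form $\int g_1g_2\,dx$. By \eqref{eq:stab} and an integration by parts,
\begin{align}
\norm{Rg}_{H^1}+|\omega|\norm{Rg}&\le M\norm{g}, \label{eq:res}\\
\im\int gRg\,dx&=-\kappa\omega\norm{\chi Rg}^2\qquad\text{for real }g. \label{eq:diss}
\end{align}

Let $\psi_\theta(x,\omega)$ solve $-\psi''+\theta\psi=\omega^2\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Write $\psi_*=\psi_{\theta_*}$ and $s_x=\sin(\omega x)/\omega$. The following facts can be found in \cite[Chapter~1]{Marchenko} and \cite[Chapter~1]{PT}. The function $\psi_\theta$ is even and entire in $\omega$, and
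\begin{equation}\label{eq:transf}
\psi_\theta(x,\omega)=s_x+\int_0^xK_\theta(x,t)s_t\,dt
\end{equation}
with a bounded kernel $K_\theta$. For uniformly bounded potentials,
\begin{equation}\label{eq:psi}
|\psi_\theta|\le\frac{Me^{x|\im\omega|}}{1+|\omega|},\qquad
|\psi_\theta-\psi_\vartheta|\le\frac{M\norm{\theta-\vartheta}_\infty e^{x|\im\omega|}}{(1+|\omega|)^2},
\end{equation}
and $\psi_\theta'=\cos\omega x+O(1/|\omega|)$ for real $\omega$. By Green's formula,
\begin{equation}\label{eq:W}
W_\theta(\omega):=\int_0^\ell(\theta-\theta_*)\psi_*\psi_\theta\,dx=(\psi_*\psi_\theta'-\psi_*'\psi_\theta)(\ell,\omega).
\end{equation}
If $W_\theta\equiv0$, the two potentials have the same Dirichlet and Dirichlet--Neumann spectra on $(0,\ell)$, and so they agree there by Borg's theorem \cite{Borg}.

\subsection{Preliminary results}

Fix a solution of \eqref{eq:string} on $[0,\infty)$, with $f$ and $\nu$ locally square integrable. The misfit will be compared with
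\[
E_T:=\int_0^T\norm{z(t)}_\Xs^2\,dt .
\]

\begin{assu}\label{assu}
The following conditions, as $T\to\infty$, will be used.
\begin{itemize}
\item[A1] The motion is sustained: $E_T\to\infty$ and $\sup_{t\le T}\norm{z(t)}_\Xs^2=o(E_T)$.
\item[A2] The noise, and the load on the unknown part, are small compared with the motion: $\int_0^T\big(\norm{f}_{L^2(0,b)}^2+\norm{\nu}_\Ys^2\big)dt=o(E_T)$.
\item[A3] The motion is smooth: $\int_0^T\norm{\partial_t^ku}_{L^2(0,\ell)}^2dt=O(E_T)$ for each $k\ge1$.
\end{itemize}
\end{assu}

No stationarity is required, and A2 does not restrict the load on $(b,1)$. Examples are given in Section~\ref{sec:ex}. We first show that the motion of the unknown part is described in the limit by a scalar measure. Given $T_n\to\infty$, let $u_n=E_{T_n}^{-1/2}u$ on $[0,T_n]$ and $u_n=0$ elsewhere, and let $\hat u_n$ be its unitary Fourier transform in time.

\begin{lma}\label{lma:spec}
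Assume A1 and A2. Then there are a subsequence of $(T_n)$ and a finite, even, nonnegative measure $\mu$ on $\R$ such that
\begin{equation}\label{eq:spec}
\int\norm{B(\omega)\hat u_n(\omega)}^2d\omega\to\int\norm{B(\omega)\psi_*(\cdot,\omega)}^2d\mu(\omega)
\end{equation}
for all bounded, continuous $B:\R\to\mathcal L(L^2(0,b),L^2(0,1))$. If A3 holds, all moments of $\mu$ are finite. If $b=1$, then $\mu$ is concentrated on the points $\pm\sqrt{\lambda_k(\theta_*)}$.
\end{lma}

\begin{proof}
Define $v_n$ from $u_t$ in the same way as $u_n$ from $u$. Then
\[
i\omega\hat u_n=\hat v_n+p_n,\qquad i\omega\hat v_n=-H_{\theta_*}\hat u_n+\hat f_n+q_n,
\]
where $f_n$ is the truncated and scaled load. The boundary terms $p_n$ and $q_n$ tend to zero in $L^2(0,1)$, uniformly in $\omega$, by A1. Together with A2 this gives $(H_{\theta_*}-\omega^2)\hat u_n\to0$ in $L^2(I;L^2(0,b))$ for every bounded interval $I$. Put $g_n(\omega)=\partial_x\hat u_n(\omega,0)$. By variation of constants,
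\[
\hat u_n-g_n\psi_*\to0\qquad\text{in }L^2(I;H^1(0,b)).
\]
Since $\int\norm{\hat u_n}_{H^1}^2d\omega\le M$ and $\norm{\psi_*'}_{L^2(0,b)}\ge c$, we have $\limsup\int_I|g_n|^2d\omega\le M$ independently of $I$. So a subsequence of $|g_n|^2d\omega$ converges vaguely to a finite even measure $\mu$, and \eqref{eq:spec} holds for compactly supported $B$. It extends to all $B$, because the first identity above gives $\limsup\int_{|\omega|>\Omega}\norm{\hat u_n}^2d\omega\le M\Omega^{-2}$.

If $b=1$, then $\hat u_n(\omega,1)=0$ shows that $\psi_*(1,\omega)=0$ for $\mu$-a.e.\ $\omega$. If A3 holds, let $B$ be $(e^{i\omega s}-1)^k$ times the restriction to $(0,\ell)$. The left hand side of \eqref{eq:spec} is then the squared norm of the $k$th difference of $u_n$ with step $s$. It is at most $M_ks^{2k}+o(1)$, as the ends of the time interval are negligible by A1. Dividing by $s^{2k}$ and using Fatou's lemma as $s\to0$ gives $\int\omega^{2k}\norm{\psi_*}_{L^2(0,\ell)}^2d\mu\le M_k$. Finally, $\norm{\psi_*}_{L^2(0,\ell)}\ge c/(1+|\omega|)$.
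\end{proof}

We call such a measure a \emph{limit spectrum}. Suppose, for example, that $E_T\asymp T$ and
\begin{equation}\label{eq:ap}
u(t,x)=\sum_k\re(c_ke^{i\omega_kt})\,\psi_*(x,\omega_k),\qquad x\in(0,b),
\end{equation}
with distinct $\omega_k>0$ and convergence in $L^2(0,b)$ uniformly in $t$. Approximation by finite sums shows that every limit spectrum is a positive multiple of $\sum|c_k|^2(\delta_{\omega_k}+\delta_{-\omega_k})$.

For $\kappa>0$, define the \emph{limit cost function}
\begin{equation}\label{eq:limit}
\Js(\theta):=\int j(\theta,\omega)\,d\mu(\omega),\qquad
j(\theta,\omega):=\omega^2\norm{\chi R_\theta(\omega)\big((\theta-\theta_*)\psi_*\big)}^2 .
\end{equation}
The next lemma collects what we need about a single frequency.

\begin{lma}\label{lma:freq}
Let $\theta$ be admissible, and put $d=\theta-\theta_*$, $e=R(d\psi_*)$, and $w=\psi_*-e$.
\begin{itemize}
\item[(i)] It holds that $j=-\frac\omega\kappa\im\int d\psi_*e\,dx$, and
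\[
Dj\,h=\frac\omega\kappa\im\int hw^2dx,\qquad D^2j[h,h]=-\frac{2\omega}\kappa\im\int hwR(hw)\,dx .
\]
These two forms are bounded on $L^2$, uniformly in $\omega$.
\item[(ii)] On $(0,\ell)$ we have $w=\alpha(\omega)\psi_\theta$, where $\alpha$ is real analytic, $\alpha(-\omega)=\overline{\alpha(\omega)}$, and $\alpha=1+O(1/|\omega|)$.
\item[(iii)] Let $g$ be real and supported in $[0,\ell]$. Then $\chi Rg=0$ if and only if $\int g\psi_\theta\,dx=0$, and in that case $Rg$ is real.
\item[(iv)] Let $h$ be real and supported in $[0,\ell]$, and put $F_h(\omega):=\int h\psi_\theta^2\,dx$. Then $Dj\,h=\frac\omega\kappa\im(\alpha^2)F_h$. If $\alpha^2$ is real, then $D^2j[h,h]=2\omega^2\alpha^2\norm{\chi R(h\psi_\theta)}^2$.
\end{itemize}
\end{lma}

\begin{proof}
The formula for $j$ is \eqref{eq:diss}. We have $De\,h=R(hw)$, so by the symmetry of $R$ the derivative of $\int d\psi_*e\,dx$ is $\int he(\psi_*+w)dx=\int h(\psi_*^2-w^2)dx$. This gives $Dj$, and differentiating again gives $D^2j$. The bounds follow from \eqref{eq:res} and \eqref{eq:psi}, which imply $\norm{w}_\infty\le M/(1+|\omega|)$.

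On $(0,\ell)$ we have $-w''+\theta w=\omega^2w$ and $w(0)=0$, so $w=\alpha\psi_\theta$ with $\alpha=1-e'(0)$. The right hand side of $(1-\alpha)\psi_\theta=e+\psi_\theta-\psi_*$ is $O(\omega^{-2})$ in $L^2(0,\ell)$, and (ii) follows.

Let $v$ solve $-v''+(\theta-\omega^2)v=g$ with $v=0$ on the window. Then $\chi Rg=0$ if and only if $Rg=v$, that is, if and only if $v(0)=0$. Green's formula gives $v(0)=-\int g\psi_\theta\,dx$, which proves (iii). Part (iv) follows from (i), (ii), and \eqref{eq:diss}.
\end{proof}

The bounds in (i) are locally uniform in $\theta$. So $\Js$ can be differentiated twice under the integral sign, and its derivatives extend continuously to directions in $L^2(0,b)$.

\begin{lma}\label{lma:pass}
Assume $\kappa>0$, A1, and A2. Let $T_n\to\infty$, and let $(\zeta_n,\theta_n)$ be local minimizers of $J_{T_n}$ with $\theta_n\in\Theta_\varrho$. Pass to a subsequence along which \eqref{eq:spec} holds and $\theta_n\to\theta\in\Theta_\varrho$ uniformly. Then $J_{T_n}(\zeta_n,\theta_n)/E_{T_n}\to\Js(\theta)$, and
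\begin{equation}\label{eq:nec}
D\Js(\theta)h=0\quad\text{and}\quad D^2\Js(\theta)[h,h]\ge0\qquad\text{for all real }h\in L^2(0,b).
\end{equation}
\end{lma}

\begin{proof}
For a potential $\vartheta$ near $\theta$, put $d=\vartheta-\theta_*$ and $(Gg)(t)=\int_0^tCe^{(t-s)A_\vartheta}(0,g(s))ds$. Subtracting \eqref{eq:observer} from the system equation gives
\[
y-C\hat z=S(z_0-\zeta)+G(du)+\nu-\kappa G\nu ,
\]
where $\nu$ is extended by zero to $(0,1)$. At $(\zeta_n,\theta_n)$ this residual is annihilated by $S^*$. By \eqref{eq:stab} and $S^*S\ge cI$,
\begin{equation}\label{eq:state}
\norm{z_0-\zeta_n}_\Xs\le M\norm{\theta_n-\theta_*}_\infty\sup_{t\le T_n}\norm{u(t)}+M\norm{\nu}_{L^2(0,T_n;\Ys)}=o(E_{T_n}^{1/2}).
\end{equation}
Let $\varphi_n(\vartheta)$ be the integral term of $J_{T_n}(\zeta_n,\vartheta)$ divided by $E_{T_n}$. By \eqref{eq:stab}, these functions are bounded in $C^3$ on an $L^\infty$-ball around $\theta$. For fixed $\vartheta$,
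\[
\varphi_n(\vartheta)=\norm{G(du_n)}_{L^2(0,\infty;\Ys)}^2+o(1),
\]
because the times $t>T_n$ contribute at most $M\sup_t\norm{u_n(t)}^2=o(1)$. The transfer function of $G$ is $i\omega\chi R_\vartheta(\omega)$, so Plancherel's theorem and \eqref{eq:spec} give $\varphi_n(\vartheta)\to\Js(\vartheta)$.

For $h\in\Theta$, the functions $s\mapsto\varphi_n(\theta_n+sh)$ thus converge pointwise to $\Js(\theta+sh)$ near $s=0$. By the $C^3$ bound they converge in $C^2$. The regularization term divided by $E_{T_n}$ tends to zero in $C^2$. This proves the convergence of the values, and \eqref{eq:nec} for $h\in\Theta$. Density gives the general case.
\end{proof}

The last lemma concerns the space of even entire functions
\[
\Fs:=\Big\{\omega\mapsto\int_0^\ell h(x)s_x^2\,dx:\ h\in L^2(0,\ell)\text{ real}\Big\}.
\]
Its first part is a classical device of inverse spectral theory, used for instance in \cite{HL}.

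\begin{lma}\label{lma:prod}
\textup{(i)} For any bounded potentials $\theta$ and $\vartheta$, the functions $\int_0^\ell h\psi_\theta\psi_\vartheta\,dx$ with real $h\in L^2(0,\ell)$ form exactly the space $\Fs$.

\textup{(ii)} Let $\sigma$ be a signed measure on $\R$ with finite absolute moments of all orders, and assume $\int F\,d\sigma=0$ for all $F\in\Fs$. Then $\int P(\omega^2)F\,d\sigma=0$ for all $F\in\Fs$ and all polynomials $P$.
\end{lma}

\begin{proof}
Multiply two copies of \eqref{eq:transf} and use $s_rs_t=s_{(r+t)/2}^2-s_{|r-t|/2}^2$. A change of variables gives $\psi_\theta\psi_\vartheta=s_x^2+\int_0^xL(x,t)s_t^2\,dt$ with a bounded kernel $L$. Hence
\[
\int_0^\ell h\psi_\theta\psi_\vartheta\,dx=\int_0^\ell\Big(h(t)+\int_t^\ell L(x,t)h(x)\,dx\Big)s_t^2\,dt,
\]
and (i) follows because a Volterra operator of the second kind is invertible.

In (ii), $\int s_x^2\,d\sigma=0$ for all $x\in[0,\ell]$. Differentiating twice gives $\int(2-4\omega^2s_x^2)\,d\sigma=0$. Taking $x=0$ shows $\int d\sigma=0$, and so $\int\omega^2s_x^2\,d\sigma=0$. Thus $\omega^2\sigma$ satisfies the same hypotheses as $\sigma$, and the claim follows by induction.
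\end{proof}

In particular, $W_\theta\in\Fs$. We call the motion \emph{informative} if, for every limit spectrum $\mu$, the only $F\in\Fs$ that vanishes on $\operatorname{supp}\mu\setminus\{0\}$ is $F=0$.

\section{Potential estimation outside the window}

In this section $b=\ell$. The potential is then known on the window, where noiseless data determine it directly through the differential equation.

\subsection{The cost function with feedback}

We begin with the limit cost function. The idea is that a critical point can be tested against $P(\omega^2)W_\theta$ for any polynomial $P$, and that $P$ can be chosen so that all frequencies contribute with the same sign.

\begin{thm}\label{thm:limit}
Let $\kappa>0$, and let $\mu$ be any even nonnegative measure with finite moments of all orders. If an admissible $\theta$ satisfies \eqref{eq:nec}, then $\Js(\theta)=0$. In particular, every local minimizer of $\Js$ is global. If $\mu$ has no atoms, then every critical point of $\Js$ is a global minimizer.
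\end{thm}

\begin{proof}
Since $d$ is supported in $[0,\ell]$, where $e=\psi_*-\alpha\psi_\theta$, Lemma~\ref{lma:freq}(i) gives
\begin{equation}\label{eq:jW}
j=\frac\omega\kappa\,W_\theta\im\alpha .
\end{equation}

{\bf Part 1:} We use the first order condition. By Lemmas~\ref{lma:freq}(iv) and \ref{lma:prod}(i), it says that the measure
\[
d\sigma=\frac{2\omega}\kappa\re\alpha\,\im\alpha\,d\mu
\]
annihilates $\Fs$. Its density is bounded by Lemma~\ref{lma:freq}(ii). Lemma~\ref{lma:prod}(ii) with $F=W_\theta$, together with \eqref{eq:jW}, yields
\begin{equation}\label{eq:test}
\int P(\omega^2)\re\alpha(\omega)\,j(\theta,\omega)\,d\mu(\omega)=0
\end{equation}
for every polynomial $P$. The function $\re\alpha$ is even and real analytic, and it tends to one at infinity. So it has finitely many zeros. Let $P$ be the monic polynomial whose roots are the squares of the positive points where $\re\alpha$ changes sign. Then $P(\omega^2)\re\alpha\ge0$, with equality only at the zeros of $\re\alpha$. Since $j\ge0$, we conclude that
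\begin{equation}\label{eq:alt}
j=0\quad\text{or}\quad\re\alpha=0\qquad\text{for $\mu$-a.e.\ }\omega .
\end{equation}
If $\mu$ has no atoms, this already gives $\Js(\theta)=0$.

{\bf Part 2:} We use the second order condition. By Lemma~\ref{lma:prod}(i), there is $h\in L^2(0,\ell)$ with $F_h=W_\theta$, that is, $\int(h\psi_\theta-d\psi_*)\psi_\theta\,dx=0$ for all $\omega$. Lemma~\ref{lma:freq}(iii) gives $\chi R(h\psi_\theta)=\chi e$. It also shows that $\alpha$ is real wherever $j=0$ (at $\omega=0$ this is clear). So $\alpha^2$ is real in both cases of \eqref{eq:alt}, and by Lemma~\ref{lma:freq}(iv),
\[
0\le D^2\Js(\theta)[h,h]=2\int\alpha^2j\,d\mu=-2\int(\im\alpha)^2j\,d\mu .
\]
By \eqref{eq:jW}, $\im\alpha\ne0$ wherever $j>0$. Hence $j=0$ for $\mu$-a.e.\ $\omega$.
\end{proof}

\begin{rmk}\label{rmk:spr}
If $\re\alpha>0$ on the support of $\mu$, then $P=1$ is enough and no moments are needed. This is the counterpart of the positive real conditions of system identification, see \cite{HMR}, where additional polynomial factors are also used to relax the condition. Here Lemma~\ref{lma:prod}(ii) makes every polynomial factor available without enlarging the model. Matching sign changes with a polynomial is the classical argument of Sturm and Hurwitz for functions with a spectral gap, see \cite{EN}.
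\end{rmk}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume A1--A3, and let $\kappa>0$ and $\varrho>0$ be arbitrary. Let $T_n\to\infty$, and let $(\zeta_n,\theta_n)$ be any local minimizers of $J_{T_n}$ with $\theta_n\in\Theta_\varrho$. Then
\[
J_{T_n}(\zeta_n,\theta_n)/E_{T_n}\to0 .
\]
If the motion is informative, then also $\norm{\theta_n-\theta_*}_\infty\to0$.
\end{thm}

\begin{proof}
Every subsequence has a further subsequence as in Lemma~\ref{lma:pass}. Its limit spectrum has finite moments by Lemma~\ref{lma:spec}, so $\Js(\theta)=0$ by Theorem~\ref{thm:limit}. This proves the first claim. By Lemma~\ref{lma:freq}(iii), $W_\theta$ vanishes on $\operatorname{supp}\mu\setminus\{0\}$. For an informative motion this implies $W_\theta\equiv0$, and so $\theta=\theta_*$.
\end{proof}

\begin{rmk}
The theorem is not vacuous. Its proof is unchanged if $U_0$ is multiplied by a factor $\gamma_T=o(E_T)$. Take $\gamma_T=1+\norm{\nu}_{L^2(0,T;\Ys)}^2$, which is one without noise, and minimize $J_T$ under the constraint $\norm{\theta-\theta_*}_\infty\le\eta$ with $\eta$ small. Since $J_T(z_0,\theta_*)\le M\gamma_T$, the minimizing potentials are bounded in $\Theta$ and the minimal cost is $o(E_T)$. The convergence of the values in Lemma~\ref{lma:pass} used only optimality in $\zeta$. So for an informative motion these potentials converge uniformly to $\theta_*$, and the constraint is inactive for large $T$.
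\end{rmk}

The degree of $P$ in \eqref{eq:test} depends on $\theta$, which is why all moments were needed. This cannot be avoided.

\begin{thm}\label{thm:sharp}
Let $\theta_*=0$ on $(0,1)$, and let $\ell$, $\kappa>0$, and $N\in\mathbb N$ be arbitrary. There is an informative motion, with $\nu=0$ and $f=0$ on $(0,\ell)$, that satisfies A1, A2, and A3 for $k\le N$ and has the following property. For all large $T$, the function $J_T$ has a local minimizer $(\zeta_T,\theta_T)$ such that $\theta_T$ converges in $\Theta$ to an admissible $\theta_1\ne\theta_*$, and $\liminf J_T(\zeta_T,\theta_T)/E_T>0$.
\end{thm}

The construction is given in Appendix~\ref{app}, and we only describe its idea here. Using the two-spectra theorem, we choose $\theta_1$ so that all zeros of $W_{\theta_1}$ are real and $\re\alpha$ changes sign many times. The spectrum of the motion has two parts. The first consists of the zeros of $W_{\theta_1}$, where $\theta_1$ fits the data exactly. The second consists of the poles of a meromorphic function, weighted by its residues, so that their contributions to the gradient cancel by the residue theorem. The weights are positive because the signs of the residues match those of $W_{\theta_1}\re\alpha$. Each sign change of $\re\alpha$ makes room for one more pole, and so for two more powers of decay in the weights.

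\subsection{The cost function without feedback}

For $\kappa=0$, a model with slightly wrong frequencies is asymptotically uncorrelated with the data. The best initial state is then nearly zero, and the misfit no longer depends on the potential.

\begin{thm}\label{thm:zero}
Let $\kappa=0$, $f=0$, $\nu=0$, and let $z_0\neq 0$ belong to the domain of $A(\theta_*)^2$. Assume that the prior is admissible and
\begin{equation}\label{eq:generic}
\inf_{i,k}|\lambda_i(\theta_0)-\lambda_k(\theta_*)|>0 .
\end{equation}
Then for all large $T$ there is a local minimizer $(\zeta_T,\theta_T)$ of $J_T$ with
\[
\norm{\zeta_T}_\Xs+\norm{\theta_T-\theta_0}_\Theta^2=O(1/T),\qquad J_T(\zeta_T,\theta_T)=\norm{y}_{L^2(0,T;\Ys)}^2+O(1/T).
\]
The priors satisfying \eqref{eq:generic} are open and dense among the admissible potentials.
\end{thm}

\begin{proof}
Write $y=\sum_{k\ne0}e^{i\omega_kt}y_k$ with $\omega_{\pm k}=\pm\sqrt{\lambda_k(\theta_*)}$. The assumption on $z_0$ gives $\sum|\omega_k|\norm{y_k}_\Ys<\infty$. Let $\mathcal B$ be a small closed ball around $\theta_0$ in $\Theta$. By \eqref{eq:eig} and \eqref{eq:generic}, the distance from $i\omega_k$ to the spectrum of $A(\theta)$ is at least $c/|\omega_k|$ for $\theta\in\mathcal B$. Hence $\norm{\int_0^Te^{-i\omega_kt}e^{tA(\theta)}dt}\le M|\omega_k|$, and
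\[
\Big|\int_0^T\ip{y,Ce^{tA(\theta)}\zeta}_\Ys\,dt\Big|\le M\norm{\zeta}_\Xs .
\]
Exact observability at a fixed time persists in $\mathcal B$. By conservation of energy it gives $\int_0^T\norm{Ce^{tA(\theta)}\zeta}_\Ys^2dt\ge cT\norm{\zeta}_\Xs^2$ for large $T$. Therefore
\[
J_T(\zeta,\theta)-\norm{y}_{L^2(0,T;\Ys)}^2\ge\delta\norm{\theta-\theta_0}_\Theta^2+cT\norm{\zeta}_\Xs^2-M\norm{\zeta}_\Xs
\]
on $\Xs\times\mathcal B$, and the left hand side vanishes at $(0,\theta_0)$. The minimum over $\Xs\times\mathcal B$ is attained, because the misfit minimized over $\zeta$ is continuous in the uniform norm of $\theta$, and hence weakly continuous on $\mathcal B$. The inequality gives the stated estimates for the minimizer. In particular, it is an interior point for large $T$.

Condition \eqref{eq:generic} is open by \eqref{eq:eig}. Adding a constant $s>0$ to $\theta_0$ on $(0,b)$ strictly increases every eigenvalue. So for all but countably many $s$, the two spectra are disjoint and the two potentials have different means. Then \eqref{eq:generic} follows from \eqref{eq:eig}.
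\end{proof}

\section{Potential estimation on the whole string}

Now let $b=1$, and write $\omega_k=\sqrt{\lambda_k(\theta_*)}$. By Lemma~\ref{lma:spec}, only these frequencies are present in the limit. If $\ell\ge1/2$, they can be tested one at a time, and A3 is not needed. Theorem~\ref{thm:zero} and its proof remain valid in this setting.

\begin{thm}\label{thm:whole}
Let $b=1$ and $\ell\ge1/2$, and assume A1 and A2. Let $T_n\to\infty$, and let $(\zeta_n,\theta_n)$ be local minimizers of $J_{T_n}$ with $\theta_n\in\Theta_\varrho$ and
\begin{equation}\label{eq:gain}
\gamma:=\limsup_{n\to\infty}\norm{\theta_n-\theta_*}_{L^\infty(\ell,1)}<2\kappa\omega_1 .
\end{equation}
Then $J_{T_n}(\zeta_n,\theta_n)/E_{T_n}\to0$. If every limit spectrum is nonzero, then $\theta_n\to\theta_*$ uniformly on the window. If the motion is informative, the convergence is uniform on $(0,1)$.
\end{thm}

\begin{proof}
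Take a subsequence as in Lemma~\ref{lma:pass}, and call $k$ excited if $\mu(\{\omega_k\})>0$. The function
\[
\Delta_k(\omega):=\frac{\psi_*(1,\omega)}{\omega^2-\omega_k^2}
\]
vanishes at $\omega_i$ exactly when $i\ne k$. Moreover, $\omega^2\Delta_k$ is even, entire of exponential type at most one, square integrable on $\R$, and zero at the origin. By the Paley--Wiener theorem, there is a real $g\in L^2(0,1)$ with
\[
\omega^2\Delta_k=\int_0^1g(t)(\cos\omega t-1)\,dt=-4\omega^2\int_0^{1/2}g(2x)s_x^2\,dx .
\]
As $\ell\ge1/2$, we get $\Delta_k\in\Fs$. So $\Delta_k=F_{h_k}$ for some $h_k$ supported in $[0,\ell]$.

We apply \eqref{eq:nec} to $h_k$ and use Lemma~\ref{lma:freq}(iv). The first condition shows that $\alpha(\omega_k)^2$ is real for every excited $k$. By Lemma~\ref{lma:freq}(iii), $\chi R(h_k\psi_\theta)$ is nonzero at $\omega_i$ exactly when $i=k$. So the second condition gives $\alpha(\omega_k)^2\ge0$. Thus at every excited frequency $\alpha$ is real, and $e$ is real on $(0,\ell)$. Lemma~\ref{lma:freq}(i) with $h=d$ now gives
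\[
Dj\,d=\frac{\omega_k}\kappa\im\int d(\psi_*-e)^2dx=2j+\frac{\omega_k}\kappa\im\int_\ell^1de^2\,dx\ge\Big(2-\frac\gamma{\kappa\omega_1}\Big)j .
\]
Integrating with respect to $\mu$ and using \eqref{eq:nec} and \eqref{eq:gain}, we obtain $\Js(\theta)=0$.

If some $k$ is excited, then $\chi e=0$ at $\omega_k$. The equation for $e$ gives $d\psi_*=0$ on the window, and so $d=0$ there. The last claim then follows as in Theorem~\ref{thm:main}.
\end{proof}

\begin{rmk}
Condition \eqref{eq:gain} involves only the error on the window, and it holds on all of $\Theta_\varrho$ if $\kappa$ is large enough. For $\ell>1/2$ the eigenfrequencies are too sparse for the motion to be informative. The theorem then says that local minimizers fit the data, although the data do not determine the potential.
\end{rmk}

\section{Examples}\label{sec:ex}

We give two classes of motions satisfying the assumptions. The first one allows a direct comparison of the two cost functions on the same data.

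\subsection{Free vibrations}

Let $b=\ell\le1/2$, $f=0$, and $\nu=0$. Assume that $z_0$ belongs to the domain of every power of $A(\theta_*)$ and has a nonzero component in every mode. Conservation of energy gives A1--A3, and $E_T\asymp T\asymp\norm{y}_{L^2(0,T;\Ys)}^2$. By \eqref{eq:ap}, every limit spectrum has an atom at each eigenfrequency.

The motion is informative, by the argument of Hochstadt and Lieberman \cite{HL}. Indeed, if $F\in\Fs$ vanishes at all eigenfrequencies, then $F/\psi_*(1,\cdot)$ is entire. By \eqref{eq:psi} and $2\ell\le1$, it is $O(1/|\omega|)$ on the circles $|\omega|=(k+\frac12)\pi$, and so it is zero.

Hence, for any $\kappa>0$, all local minimizers with potentials in $\Theta_\varrho$ converge to $(z_0,\theta_*)$, the states by \eqref{eq:state}. For $\kappa=0$ and a generic prior, however close to $\theta_*$, there are local minimizers converging to $(0,\theta_0)$. If $\ell=1/2$, Theorem~\ref{thm:whole} gives the same consistency under \eqref{eq:gain} with the potential unknown everywhere, for every $z_0\in\Xs$ containing all modes.

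\subsection{Forced vibrations}

An arbitrarily short window is enough if the string is driven there. Let $b=\ell$, take a bounded infinite sequence of distinct $\omega_k>0$ and summable $c_k\ne0$, and multiply the series \eqref{eq:ap} by a smooth function that equals one on $[0,\ell]$ and vanishes at $x=1$. The result solves \eqref{eq:string} with a load supported in the window. For $\nu=0$ it satisfies A1--A3, and it is informative because the frequencies accumulate.

Loads acting on the whole string and persistent noise are covered in the presence of resonance. Suppose that $\int_0^T(\norm{f}^2+\norm{\nu}_\Ys^2)dt=O(T)$ and $E_T/T\to\infty$. Then A2 holds with $b=1$. The energy identity gives $\sup_{t\le T}\norm{z(t)}_\Xs^2\le M+M\sqrt{TE_T}$, which implies A1. So Theorem~\ref{thm:whole} applies at every noise level.

\appendix

\section{}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
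We construct the potential and the spectrum in the first two parts. In the third part we show that $\theta_1$ is a strict local minimizer of $\Js$, and in the last part we return to finite $T$.

Let us first make $j$ explicit for $\omega>0$. On the window, $e$ is a multiple of $\sin\gamma(1-x)$ with $\gamma^2=\omega^2-i\kappa\omega$. Hence $e'(\ell)=\Gamma e(\ell)$, where $\Gamma=-\gamma\cot\gamma(1-\ell)$. Integration by parts over the window shows $\im\Gamma<0$. Since $\gamma=\omega-i\kappa/2+O(1/\omega)$, the quotient $\Gamma/\omega$ stays in a compact subset of the lower half plane when $\omega$ is bounded away from zero. Put $B_\theta=\psi_\theta'(\ell)-\Gamma\psi_\theta(\ell)$. Then $|B_\theta|\asymp1$ and $\alpha=B_{\theta_*}/B_\theta$. By \eqref{eq:W} and \eqref{eq:jW},
\begin{equation}\label{eq:jexp}
j(\theta,\omega)=\frac{\omega|\im\Gamma|}{\kappa}\,\frac{W_\theta^2}{|B_\theta|^2}\asymp\omega^2W_\theta^2 .
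\end{equation}
These estimates are uniform for bounded $\theta$ and for $\omega$ bounded away from zero.

{\bf Part 1:} Let $\sigma_k=(k\pi/2\ell)^2$. For the zero potential on $(0,\ell)$, these are the Dirichlet--Neumann eigenvalues ($k$ odd) and the Dirichlet eigenvalues ($k$ even). We use the following special case of the Marchenko--Ostrovskii characterization of two spectra (\cite[Section~3.4]{Marchenko}, see also \cite[Theorem~2.2]{SS}): every strictly increasing sequence that differs from $(\sigma_k)$ in finitely many terms arises in the same way from a real potential in $H^1(0,\ell)$.

Fix $n\ge N+8$, and replace $\sigma_1,\dots,\sigma_{2n}$ by numbers $\tilde\sigma_1<\dots<\tilde\sigma_{2n}$ that are all close to the midpoint of $(\sigma_{2n},\sigma_{2n+1})$. Let $\theta_1$ be the corresponding potential. It is admissible, because $\tilde\sigma_1>0$ and the potential vanishes on the window. From now on $\psi_1$, $W$, and $\alpha$ refer to $\theta_1$.

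Let $P$ and $Q$ be the monic polynomials with roots $\sigma_k$, $k\le2n$, for odd and even $k$, respectively. Define $\tilde P$ and $\tilde Q$ likewise. Hadamard's factorization and the asymptotics of $\psi_1$ give $\psi_1'(\ell)=\cos(\omega\ell)(\tilde P/P)(\omega^2)$ and $\psi_1(\ell)=s_\ell\,(\tilde Q/Q)(\omega^2)$. Thus
\begin{equation}\label{eq:Wexp}
W(\omega)=\frac{\sin2\ell\omega}{2\omega}\,\frac{p(\omega^2)}{P(\omega^2)Q(\omega^2)},\qquad p:=\tilde PQ-P\tilde Q .
\end{equation}
For $1\le i\le n$, the sign of $p$ is $(-1)^{i-1}$ at $\sigma_{2i-1}$ and $\sigma_{2i}$, and $(-1)^{n-i}$ at $\tilde\sigma_{2i-1}$ and $\tilde\sigma_{2i}$. Also $p(\sigma_{2n+1})<0$, since at that point $0<Q<P$, while $\tilde P$ and $\tilde Q$ are positive and nearly equal. So $p$ has a root in each of the intervals
\[
(\sigma_{2i},\sigma_{2i+1}),\quad(\tilde\sigma_{2i},\tilde\sigma_{2i+1}),\quad1\le i<n,\qquad\text{and}\qquad(\tilde\sigma_{2n},\sigma_{2n+1}).
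\]
As $\deg p\le2n-1$, there are no other roots. Hence all zeros of $W$ are real, nonzero, and simple. Let $Z_0=\{\xi_1<\xi_2<\dots\}$ be the positive ones. Then $\xi_i=(i+1)\pi/2\ell$ for $i\ge2n$.

At these zeros $\alpha$ is real and nonzero. For $i<n$ it equals $(P/\tilde P)(\xi_i^2)$, which has sign $(-1)^i$. Let $q$ be the number of gaps $(\xi_i,\xi_{i+1})$ with $\alpha(\xi_i)\alpha(\xi_{i+1})<0$. Then $q\ge n-2$, and $q$ is finite because $\alpha\to1$. Put $m=2q-5$, so that $m\ge2N+7$.

{\bf Part 2:} In each of these $q$ gaps choose two points, one near each end. In every other gap choose one point, namely the midpoint for large $i$, and a point near an end otherwise. Call the resulting set $Z_1$. We can arrange that $|\im\alpha|\le|\re\alpha|$ on $Z_1$, and that $\re\alpha$ has the same sign at each chosen point as at the nearest end of its gap. Then $W\re\alpha$ alternates in sign along $Z_1$, since between consecutive points exactly one of the two factors has changed its sign.

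For large $i$, the midpoint of the $i$th gap is the $(i+q)$th point of $Z_1$ and the $(i+2)$th positive zero of $\cos2\ell\omega$. So there is a real rational function $r$, with $r(\lambda)\sim\pm\lambda^{q-2}$ at infinity, such that $r(\omega^2)\cos2\ell\omega$ is entire and has exactly the simple zeros $\pm Z_1$. Define
\[
\Psi(\omega):=\frac{\omega}{r(\omega^2)\cos2\ell\omega}.
\]
Its residues $\rho_a$ at $a\in Z_1$ alternate in sign, and $|\rho_a|\asymp a^{-m}$. Choose the sign of $r$ so that $\rho_aW(a)\re\alpha(a)>0$. With a constant $\Lambda>0$ to be fixed later, put
\begin{equation}\label{eq:weights}
\mu_a:=\frac{\rho_aW(a)}{j(\theta_1,a)\re\alpha(a)}\quad(a\in Z_1),\qquad\mu_\xi:=\Lambda\xi^{1-m}\quad(\xi\in Z_0),
\end{equation}
and let $\Js(\theta)=\sum_{\omega\in Z_0\cup Z_1}\mu_\omega j(\theta,\omega)$. By \eqref{eq:jexp} and \eqref{eq:Wexp}, we have $|W(a)|\asymp a^{-3}$, $j(\theta_1,a)\asymp a^{-4}$, and $\mu_a\asymp a^{1-m}$. In particular, $\Js(\theta_1)>0$.

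We shall integrate over circles $|\omega|=\Omega$ with large $\Omega\in(\mathbb N+\frac14)\pi/2\ell$. On them, $|\Psi|\le M\Omega^{-m}e^{-2\ell|\im\omega|}$. If $F\in\Fs$ vanishes on $Z_1$, then $F\Psi$ is entire and tends to zero on these circles. Therefore
\begin{equation}\label{eq:uniq}
F\in\Fs\ \text{ and }\ F|_{Z_1}=0\quad\Longrightarrow\quad F=0 .
\end{equation}

{\bf Part 3:} Write $\beta(\omega)=(1+|\omega|)^{-3}e^{2\ell|\im\omega|}$. Surround the points $\pm Z_0$ by discs of a fixed small radius, such that the discs of twice this radius are disjoint and avoid $\pm Z_1$, the origin, and the circles. By \eqref{eq:Wexp}, the radius can be chosen so that $|W|\asymp\beta$ outside the discs and $|W'|\asymp\beta$ inside them.

Let $\theta=\theta_1+h$ with $\norm{h}_\Theta\le\epsilon^2$, and put $\bar h=\int_0^\ell h\,dx$ and $F=\int_0^\ell h\psi_1\psi_\theta\,dx\in\Fs$. The constants below do not depend on $\epsilon$, $h$, or $\Lambda$. By \eqref{eq:psi}, both $F$ and $W_\theta-W$ equal $\int_0^\ell hs_x^2\,dx+O(\epsilon^2\beta)$. An integration by parts shows that for $|\omega|\ge1$ both are of the form
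\[
\frac{\bar h}{2\omega^2}+O(\epsilon^2\beta).
\]
Suppose first that $\bar h\ne0$. Since $\epsilon/|\bar h|\ge1/\epsilon$, for small $\epsilon$ one of our circles has radius $\Omega\in[\epsilon/|\bar h|,2\epsilon/|\bar h|]$. Then
\begin{align}
|F|+|W_\theta-W|&\le M\epsilon\beta&&\text{for }|\omega|\le\Omega, \label{eq:in}\\
|W_\theta(\xi)|&\ge\tfrac14\epsilon\,\xi^{-3}&&\text{for }\xi\in Z_0,\ \xi>\Omega. \label{eq:out}
\end{align}
Fix $\epsilon$ small enough for the following. By Rouch\'e's theorem, the zeros of $W_\theta$ inside the circle consist of one simple zero $\tilde\xi$ in each disc, which is real by symmetry. By Cauchy's estimate, $|W_\theta'|\asymp\beta$ in these discs. Outside them, $\tau:=F/W_\theta$ satisfies $|\tau|\le M\epsilon$ for $|\omega|\le\Omega$. In particular, $x_a:=\tau(a)\re\alpha(a)$ satisfies $|x_a|\le1/4$ for $a\in Z_1$, $a<\Omega$.

The functions $W$, $W_\theta$, and $F$ are the pairwise determinants of the Cauchy data of $\psi_*$, $\psi_1$, and $\psi_\theta$ at $\ell$. The linear relation between three vectors in the plane gives
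\begin{equation}\label{eq:three}
WB_\theta=W_\theta B_{\theta_1}-FB_{\theta_*}.
\end{equation}
By \eqref{eq:jexp} and $|\im\alpha|\le|\re\alpha|$, it follows for $a<\Omega$ that
\[
\frac{j(\theta,a)}{j(\theta_1,a)}=\frac1{|1-\tau(a)\alpha(a)|^2}\ge\frac1{1-2x_a+2x_a^2}\ge1+2x_a+x_a^2 .
\]
For $a>\Omega$ we use only $j(\theta,a)\ge0$. With \eqref{eq:weights}, this yields
\begin{equation}\label{eq:Z1}
\begin{split}
&\sum_{a\in Z_1}\mu_a\big(j(\theta,a)-j(\theta_1,a)\big)\\
&\qquad\ge2\sum_{a<\Omega}\rho_aW(a)\tau(a)+\sum_{a<\Omega}\mu_aj(\theta_1,a)x_a^2-M\Omega^{-2-m}.
\end{split}
\end{equation}

The first sum on the right consists of residues of the odd function $\tau W\Psi$. The integral of this function over the circle is $O(\Omega^{-2-m})$, and its other possible poles are the points $\pm\tilde\xi$. The mean value theorem gives $|W(\tilde\xi)|\asymp\xi^{-3}|\tilde\xi-\xi|\asymp|W_\theta(\xi)|$, and \eqref{eq:three} gives $|F(\tilde\xi)|\asymp|W(\tilde\xi)|$. So the residue $(FW\Psi/W_\theta')(\tilde\xi)$ is at most $M\xi^{3-m}W_\theta(\xi)^2$ in absolute value, and
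\begin{equation}\label{eq:resid}
\Big|\sum_{a<\Omega}\rho_aW(a)\tau(a)\Big|\le M\sum_{\xi<\Omega}\xi^{3-m}W_\theta(\xi)^2+M\Omega^{-2-m}.
\end{equation}
On $Z_0$ we have $j(\theta_1,\xi)=0$ and $\mu_\xi j(\theta,\xi)\ge c\Lambda\xi^{3-m}W_\theta(\xi)^2$. Combining this with \eqref{eq:out}, \eqref{eq:Z1}, and \eqref{eq:resid} gives
\begin{align*}
\Js(\theta)-\Js(\theta_1)\ge{}&\sum_{a<\Omega}\mu_aj(\theta_1,a)x_a^2+(c\Lambda-M)\sum_{\xi<\Omega}\xi^{3-m}W_\theta(\xi)^2\\
&+(c\Lambda\epsilon^2-M)\Omega^{-2-m}.
\end{align*}
Now fix $\Lambda$ so large that both coefficients are positive. Then $\Js(\theta)>\Js(\theta_1)$.

If $\bar h=0$, then \eqref{eq:in}, \eqref{eq:Z1}, and \eqref{eq:resid} hold for all of our circles. Letting $\Omega\to\infty$ gives $\Js(\theta)-\Js(\theta_1)\ge\sum\mu_aj(\theta_1,a)x_a^2$. If this sum is zero, then $F=0$ by \eqref{eq:uniq}, and $\theta=\theta_1$ by Borg's theorem. So $\theta_1$ is the unique minimizer of $\Js$ in the ball $\mathcal B=\{\norm{\theta-\theta_1}_\Theta\le\epsilon^2\}$. We may assume that $\epsilon$ was also taken small enough for \eqref{eq:stab} to hold in $\mathcal B$.

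{\bf Part 4:} Let $\phi$ be smooth, with $\phi=1$ on $[0,\ell]$ and $\phi(1)=0$, and put
\[
u(t,x):=\phi(x)\sum_{\omega\in Z_0\cup Z_1}\sqrt{\mu_\omega}\,\cos(\omega t)\frac{\sin\omega x}\omega,\qquad f:=u_{tt}-u_{xx}.
\]
Since $m\ge2N+7$, all derivatives of $u$ up to order $N+2$ are bounded. Moreover, $f=0$ on $(0,\ell)$ and $E_T\asymp T$. Thus A1, A2, and A3 for $k\le N$ hold. The motion is informative by \eqref{eq:ap} and \eqref{eq:uniq}.

The residual $y-C\hat z$ equals $r_\theta+S\zeta'$, where
\[
r_\theta(t)=\re\sum_\omega\sqrt{\mu_\omega}\,i\omega e^{i\omega t}\chi R_\theta(\omega)(\theta\psi_*)
\]
is the steady state response and $\zeta'$ ranges over $\Xs$ when $\zeta$ does. Its minimal squared norm in $L^2(0,T;\Ys)$ is $\int_0^T\norm{r_\theta}_\Ys^2dt-\ip{(S^*S)^{-1}S^*r_\theta,S^*r_\theta}$. The frequencies are uniformly separated, and the coefficients of $r_\theta$ are absolutely summable together with their $\theta$-derivatives. Using also \eqref{eq:stab}, we get
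\[
\min_\zeta J_T(\zeta,\theta)=V(\theta)+\frac T2\Js(\theta)+g_T(\theta),
\]
where $V$ is the regularization term, and $g_T$ is bounded and Lipschitz on $\mathcal B$ in the uniform norm, uniformly for large $T$.

Let $\theta_T$ minimize this expression over $\mathcal B$, and let $\zeta_T$ be the corresponding initial state. Then $\Js(\theta_T)\le\Js(\theta_1)+O(1/T)$. By Part~3 and compactness, $\theta_T\to\theta_1$ weakly in $\Theta$ and uniformly. Since $\Js(\theta_T)\ge\Js(\theta_1)$, minimality also gives
\[
V(\theta_T)\le V(\theta_1)+g_T(\theta_1)-g_T(\theta_T)=V(\theta_1)+o(1).
\]
Hence $\theta_T\to\theta_1$ in the norm of $\Theta$. For large $T$ it is an interior point of $\mathcal B$, and so $(\zeta_T,\theta_T)$ is a local minimizer of $J_T$. Finally, $J_T(\zeta_T,\theta_T)/T\to\Js(\theta_1)/2>0$.
\end{proof}

\end{document}
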